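# Asymptotic normality of the $L_1$ error of the NPMLE for interval censored data with non-separated inspection times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonparametric maximum likelihood estimator of a distribution function on $[0,1]$ under case 2 interval censoring, when the two inspection times can be arbitrarily close. The densities of the event time and of the inspection times are assumed to be positive and twice continuously differentiable. We prove that the $L_1$ error, centered at its expectation and multiplied by $\sqrt{n\log n}$, is asymptotically normal. We determine the limiting variance, and the leading term of the expectation, which is of order $(n\log n)^{-1/3}$. The proof removes the nonlocal part of the likelihood equations one length scale at a time.

*AMS 2020 subject classifications.* Primary 62E20, 62G05; secondary 62N01, 60F05.

*Key words and phrases.* Central limit theorem, Chernoff distribution, interval censoring, $L_1$ error, nonparametric maximum likelihood, variational inequality.

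## 1 Introduction

Let $X$ have distribution function $F$ on $[0,1]$, and let $T_1<T_2$ be inspection times, independent of $X$. Under case 2 interval censoring one observes $T_1$, $T_2$, and which of $(0,T_1]$, $(T_1,T_2]$, $(T_2,1]$ contains $X$. Let $(u_i,v_i]$, $1\le i\le n$, be the intervals that contain the event times in an i.i.d. sample. The *nonparametric maximum likelihood estimator* (NPMLE) $\hat F_n$ is any measurable choice of maximizer of
$$\sum_{i=1}^n\log\{G(v_i)-G(u_i)\}$$
over distribution functions $G$ on $[0,1]$.

Groeneboom, Hooghiemstra and Lopuhaä (1999) proved that the $L_1$ error of the Grenander estimator is asymptotically normal, and they named interval censoring as a problem that motivates this result. Their theorem was carried over to regression by Durot (2002), to $L_k$ errors by Kulikov and Lopuhaä (2005), and to a general class of models by Durot (2007). Kieffer and Rohde (2025) treat monotone binary regression. In all of these papers the estimator is the slope of the concave majorant or convex minorant of an explicit process. The estimator $\hat F_n$ has no such representation, because each observation links its values at two points, which may be far apart.

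For inspection times that are separated by a fixed distance, Groeneboom (1996) found the pointwise limit law of $\hat F_n$, at rate $n^{1/3}$. For the non-separated case, Groeneboom and Wellner (1992, Part II, Section 5.2) conjectured a pointwise limit law at rate $(n\log n)^{1/3}$, which Groeneboom (2025) lists as open. Birgé (1999) attained this rate with a histogram estimator; see also Groeneboom and Ketelaars (2011). Geskus and Groeneboom (1999) proved that smooth functionals of $\hat F_n$ are efficient. We know of no limit law for a global error of $\hat F_n$ in the non-separated case.

To state our result, let $W$ be two-sided standard Brownian motion, let $V(c)$ be the location of the maximum of $W(t)-(t-c)^2$, and put
$$\sigma^2=8\int_0^\infty \operatorname{cov}\big(|V(0)|,|V(c)-c|\big)\,dc .$$
This is the limiting variance in the theorem of Groeneboom, Hooghiemstra and Lopuhaä.

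**Theorem 1.1** (Main theorem) *Suppose that*

(A1) *$F$ has a density $f$ that is positive and twice continuously differentiable on $[0,1]$;*

(A2) *$(T_1,T_2)$ has a density $h$ that is positive and twice continuously differentiable on the closed triangle $\{0\le s\le t\le1\}$.*

*Then*
$$(n\log n)^{1/3}\,E\|\hat F_n-F\|_1\to E|V(0)|\int_0^1\Big(\frac{6f(t)^2}{h(t,t)}\Big)^{1/3}dt, \tag{1.1}$$
*and*
$$\sqrt{n\log n}\,\Big\{\|\hat F_n-F\|_1-E\|\hat F_n-F\|_1\Big\}\xrightarrow{d}\mathcal N\Big(0,\ \frac{3\sigma^2}{2}\int_0^1\frac{f(t)}{h(t,t)}\,dt\Big). \tag{1.2}$$
*The variance of the left-hand side of (1.2) converges to the variance of the limit.*

If the inspection times are the order statistics of two independent uniform variables, the limiting variance is $3\sigma^2/4$ for every $F$ satisfying (A1). The constant in (1.1) agrees with the pointwise conjecture, which we neither use nor prove. The centering in (1.2) is the exact expectation, and we do not claim that it can be replaced by its leading term.

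By (1.2), the integral of $|\hat F_n-F|$ fluctuates on a smaller scale than the scale $n^{-1/2}$ of smooth functionals. This indicates the main difficulty. The nonlocal terms in the likelihood equations are larger than the fluctuations that we want to describe, and they occur at every length scale between $(n\log n)^{-1/3}$ and 1.

In Section 2 we introduce a chain of estimators, starting at $\hat F_n$, in which only intervals below a given length still link their endpoints, and we show that these estimators are local. In Section 3 we show that consecutive members of the chain differ essentially by a slowly varying shift. In Section 4 the last members are approximated by means of Brownian motion. In Section 5 we show that the shifts have a negligible effect on the $L_1$ error, because the sign of the error averages out, and we prove Theorem 1.1. This use of the sign comes from Corollary 3.3 of Groeneboom, Hooghiemstra and Lopuhaä (1999), where it removes a single random shift. Conditions (A1) and (A2) are in force throughout.

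## 2 Localization

Let $N$ be the smallest power of 8 with $N^3\ge n\log n$, and put $\ell=N^3/n$, so that $\ell\asymp\log n$. We transform time by $t\mapsto NF(t)$ and multiply distribution functions by $N$. Let $\tilde h(s,t)$ be the density of $(F(T_1),F(T_2))$ at $(s/N,t/N)$, extended symmetrically, and let $w(t)=1/f(F^{-1}(t/N))$. These functions are bounded away from 0 and $\infty$. Their derivatives of order $j\le2$ are $O(N^{-j})$, off the diagonal in the case of $\tilde h$.

We write $x\prec y$ or $x=O_\prec(y)$ if $|x|\le\ell^Cy$ for large $n$, where the exponent $C$ is an absolute constant. The abbreviation w.h.p. means with probability $1-O(n^{-10})$. *Unit cells* are the intervals $[j,j+1]$ with integer $j$. Put
$$d(t)=t\wedge(N-t),\qquad \Lambda(t)=N/(1\vee d(t)),$$
and note that $\int_0^N\Lambda\prec N$.

For an interval $(u,v]$ write $r=v-u$ and $\nabla\varphi=\varphi(v)-\varphi(u)$. We call it *left* if $u=0$, *right* if $v=N$, and *inner* otherwise. It is *attached* to a set $S$ if it has an endpoint in $S\cap(0,N)$. Let $\Pi$ be the point process of the $n$ observed intervals and let $\bar\Pi=E\Pi$. On inner, left and right intervals, $\bar\Pi$ has the densities
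$$\frac r\ell\,\tilde h(u,v),\qquad \frac r\ell\int_v^N\tilde h(v,s)\,ds,\qquad \frac r\ell\int_0^u\tilde h(s,u)\,ds .$$
Hence, for bounded $\varphi$ that vanish at 0 and $N$,
$$\int r^{-1}\nabla\varphi\,d\bar\Pi=0. \tag{2.1}$$
We also use the functions
$$\kappa(t,s)=\frac{\tilde h(t,s)}{\ell|t-s|},\qquad k(t)=\frac1{\ell t}\int_t^N\tilde h(t,s)\,ds+\frac1{\ell(N-t)}\int_0^t\tilde h(s,t)\,ds\asymp\frac N{\ell\,d(t)} .$$

Let $\rho_*$ be the smallest power of 8 above $\ell^\gamma$, where $\gamma$ is a sufficiently large absolute constant. The exponents hidden in $\prec$ will not depend on $\gamma$. A *level* is a power $\rho$ of 8 with $\rho_*\le\rho\le N$.

Fix a smooth nonincreasing function $\chi$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$, and write $\chi_\rho=\chi(r/\rho)$. Define the function $a_\rho$ by
$$\int a_\rho\varphi\,dt=\int(1-\chi_\rho)\,r^{-2}\{\varphi(u)+\varphi(v)\}\,d\bar\Pi,\qquad\varphi(0)=\varphi(N)=0 .$$
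Then $a_N=0$ and $a_\rho\lesssim\Lambda$. Moreover, $a_\rho\gtrsim1/\ell$ for $\rho\le N/8$.

Let $\mathcal G$ be the set of nondecreasing functions on $[0,N]$ with $G(0)=0$ and $G(N)=N$. The *error* of $G$ is $e(t)=G(t)-t$. Let $G_\rho$, with error $e_\rho$, minimize
$$\frac12\int a_\rho e^2-\sum\Big\{\chi_\rho\log\nabla G+(1-\chi_\rho)\frac{\nabla G}r\Big\}$$
over $\mathcal G$. Here and below, such sums run over the observed intervals. A minimizer exists by Helly's theorem, and for $\rho\le N/8$ it is unique almost everywhere. For $\rho=N$ we take the rescaled NPMLE. With $L_\rho(Q)=\int_Qw|e_\rho|$ and $L_\rho=L_\rho([0,N])$, we have
$$\|\hat F_n-F\|_1=N^{-2}L_N. \tag{2.2}$$
Since $|e_\rho|\le N$, events of probability $O(n^{-10})$ can be ignored in the moment bounds below.

Call $\varphi$ *admissible* at $G$ if $G+\epsilon\varphi\in\mathcal G$ for small $\epsilon>0$. For $\varphi$ admissible at $G=G_\rho$, differentiation gives
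$$\sum q\,\nabla\varphi\le\int a_\rho e\varphi,\qquad q=\frac{\chi_\rho}{\nabla G}+\frac{1-\chi_\rho}r=\frac1r-\frac{\chi_\rho\nabla e}{r\nabla G}. \tag{2.3}$$
To handle very short intervals we use the elementary inequality
$$\Big(\frac1y-\frac1x\Big)(\zeta x-\zeta'y)\ge-\big(\sqrt\zeta-\sqrt{\zeta'}\big)^2,\qquad x,y>0,\quad\zeta,\zeta'\ge0. \tag{2.4}$$

Let $Z$ be the restriction to $(0,N)$ of the signed measure $\sum_{r>1}r^{-1}(\delta_v-\delta_u)$. For $\rho\le N/8$ put $\omega=\chi_{8\rho}-\chi_\rho$ and $\alpha=a_\rho-a_{8\rho}$. Then $\omega\ge0$ is supported on $\rho\le r\le16\rho$, and $0\le\alpha\le a_\rho$.

**Lemma 2.1** *W.h.p. the following statements hold for all levels $\rho$.*

*(i) If $S$ is a subinterval of a unit cell containing $t$, then $Z(S)\prec\Lambda(t)$. The sum of $(r\vee1)^{-2}$ over the intervals attached to $S$ is also $O_\prec(\Lambda(t))$.*

*(ii) The number of inner intervals with $r\le2\rho$ attached to any interval of length $\rho^{-2}$ is $O_\prec(1)$. The number of left intervals attached to a unit cell containing $t\le N/2$ is $\gtrsim N(1\vee t)/\ell$, and symmetrically for right intervals.*

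*(iii) For all $G\in\mathcal G$ and $x\in(0,N)$,*
$$\int\chi_\rho1_{\{r>1,\ u<x\le v\}}\,r^{-2}\nabla e\,d(\Pi-\bar\Pi)\prec(1+\|e\|_\infty)\Lambda(x).$$

*(iv) Let $\rho\le N/8$. Let $e,e_1,e_2$ be errors of members of $\mathcal G$, bounded by $M\ge1$, and let $\varphi=e_1-e_2$. Then*
$$\int\omega\frac{\nabla e\nabla\varphi}{r^2}\,d(\Pi-\bar\Pi)\prec M^2\Big\{\frac1\rho\Big(N\int\alpha|\varphi|\Big)^{1/2}+\frac N{\rho^2}\Big\},\qquad\sum\omega\frac{|\nabla\varphi|}{r^2}\prec\int\alpha|\varphi|+\frac{MN}{\rho^2}.$$

**Proof:** W.h.p. the points 0 and $N$ and the endpoints in $(0,N)$ are at least $n^{-20}$ apart. We may then move $x$, the ends of subintervals, and the jumps of step functions to a grid of mesh $n^{-30}$ without changing any sum. The integrals with respect to $\bar\Pi$ change negligibly. Bernstein's inequality and a union bound now give (i) and (ii). For the mean of $Z(S)$, use (2.1).

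The integral in (iii) is the integral of $e$ against a centered signed measure. Consider a subinterval of a unit cell at distance $j$ from $x$. The contribution of the inner intervals to its measure has variance and summands $O((1+j)^{-2})$, so it is $O_\prec((1+j)^{-1})$. For a cell at position $v\ge x\vee1$, the contribution of the left intervals has variance $O(Nv^{-3})$ and summands $O(v^{-2})$, so it is $O_\prec(N^{1/2}v^{-3/2})$. Right intervals are treated symmetrically. The sum of these bounds over the cells is $O_\prec(\Lambda(x))$. Since the variation of $e$ on a unit cell is at most $2+2\|e\|_\infty$, part (iii) follows.

For (iv), suppose first that the three members of $\mathcal G$ are integer valued. There are $\exp(O(N\ell))$ such triples with jumps on the grid. The first expression has summands $O(M^2\rho^{-2})$ and variance $O(M^3\rho^{-2}\int\alpha|\varphi|)$. The second has nonnegative summands $O(M\rho^{-2})$ and mean at most $\int\alpha|\varphi|$. Both bounds follow from Bernstein's inequality and a union bound. In general, write $G=\int_0^1\lfloor G+y\rfloor\,dy$ and note that
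$$|G_1-G_2|=\int_0^1\big|\lfloor G_1+y\rfloor-\lfloor G_2+y\rfloor\big|\,dy .$$
Bilinearity and Jensen's inequality complete the proof. □

The next proof uses the truncation method of De Giorgi and Stampacchia for elliptic equations.

**Theorem 2.1** *There is a deterministic $K$ with $\ell^2\le K\prec1$ such that w.h.p. $\|e_\rho\|_\infty\le K$ for all levels $\rho$.*

**Proof:** Write $G=G_\rho$ and $e=e_\rho$. We repeatedly use the fact that $e(t')\ge e(t)-(t'-t)$ for $t'>t$. Let $K_0\ge3$ be an integer, let $\lambda\ge K_0$, and put $\varphi=(e-\lambda)_+$. The function $-\varphi$ is admissible, since $G(t)\wedge(t+\lambda)$ belongs to $\mathcal G$. As $\nabla\varphi\le\nabla G$, inequality (2.3) gives
$$\int a_\rho e\varphi+\sum_{r>1}\chi_\rho\frac{\nabla e\nabla\varphi}{r\nabla G}\le Z(\varphi)+\#\{r\le1:\varphi(v)>0\}. \tag{2.5}$$

On a unit cell where $\varphi\not\equiv0$, the variation of $\varphi$ is at most $2+\sup\varphi$, and on the next cell $e-\lambda+3\ge1+\sup\varphi$. By Lemma 2.1(i), the right-hand side of (2.5) is therefore $O_\prec(\int\Lambda\,(e-\lambda+3)_+)$. Put
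$$I(\lambda)=\int_{K_0}^N\Lambda\,(e-\lambda)_+ .$$
We have $\int_0^{K_0}\Lambda\lesssim\ell\int_{K_0}^{2K_0}\Lambda$, and $e(t)\le e(t')+2K_0$ for $t\le K_0\le t'\le2K_0$. So the right-hand side of (2.5) is $O_\prec(I(\lambda-3K_0))$.

All terms on the left-hand side are nonnegative. We keep only the left and right intervals with $r\ge K_0$. The observed ones have weight $\chi_\rho$, and the expected ones enter through $a_\rho$ with weight $1-\chi_\rho$. Apart from this weight, each contributes at least $K_0\varphi/(2r^2)$, evaluated at its endpoint in $(0,N)$. On each unit cell one of the two weights is at least $1/3$ throughout. By Lemma 2.1(ii), the left-hand side is thus $\gtrsim K_0\ell^{-1}I(\lambda+2)$.

If $K_0$ is of the order of a large absolute power of $\ell$, we obtain $I(\lambda+2)\le\frac12I(\lambda-3K_0)$ for all $\lambda\ge K_0$. Since $I(0)\le N^3$, we have $I(\lambda)<1/2$ for some $\lambda=O(\ell K_0)$. This forces $e\le\lambda+K_0+1$ everywhere. The lower bound follows by reflection. □

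We take $\gamma$ so large that $\rho_*\ge8K$. The following lemma is an inequality of Caccioppoli type. Its cutoff acts on the values of the functions, which preserves monotonicity.

**Lemma 2.2** *Let $G$ and $G'$ be minimizers at level $\rho$ for two samples that have the same intervals attached to an interval $S\subsetneq(0,N)$. Suppose that both errors are bounded by $K$. Put $\Delta=G-G'$ and $z(y)=(\operatorname{dist}(y,(0,N)\setminus S)-3\rho)_+$. Then*
$$\int a_\rho(z-K)_+^2\Delta^2\le\sum\{\Delta(u)^2+\Delta(v)^2\}, \tag{2.6}$$
*where the sum runs over the inner intervals contained in $S$ with $r\le2\rho$.*

**Proof:** Let $\Theta$ be a primitive of $z^2$ and put $\varphi=\Theta\circ G-\Theta\circ G'$. The function $y-\epsilon\Theta(y)$ is increasing for small $\epsilon$. Hence $-\varphi$ is admissible at $G$, and $\varphi$ is admissible at $G'$. Moreover, $\varphi$ vanishes within distance $2\rho$ of $(0,N)\setminus S$. Subtracting the two inequalities (2.3) gives
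$$\int a_\rho\Delta\varphi+\sum\chi_\rho\Big(\frac1{\nabla G'}-\frac1{\nabla G}\Big)\nabla\varphi\le0,$$
where only common intervals contribute. We have $\Delta\varphi\ge(z-K)_+^2\Delta^2$, and the terms from left and right intervals are nonnegative.

For an inner interval, $\nabla\varphi=\zeta\nabla G-\zeta'\nabla G'$, where $\zeta=\int_0^1z(G(u)+y\nabla G)^2dy$ and $\zeta'$ is defined likewise. Since $z$ is 1-Lipschitz, Minkowski's inequality gives $|\sqrt\zeta-\sqrt{\zeta'}|\le|\Delta(u)|\vee|\Delta(v)|$. Now apply (2.4). □

Let $Q$ be a dyadic interval of length $D$, and let $Q^+$ be its $\lceil2\ell\rceil D$-neighborhood. Let $\mathcal F_Q$ be the $\sigma$-field that records, for each $i$, whether the $i$th interval is attached to $Q^+$ and, if so, the interval itself. Distant $\sigma$-fields $\mathcal F_Q$ are not independent, since they share long intervals. In place of independence we use a version of Hoeffding's variance drop inequality (compare Madiman and Barron (2007)).

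**Lemma 2.3** *Let $Q$ run over the dyadic intervals of length $D$, and let $X_Q$ be square integrable and $\mathcal F_Q$-measurable. Then*
$$\operatorname{var}\sum_QX_Q\lesssim\ell\sum_Q\operatorname{var}X_Q .$$
*This remains true if the observations carry i.i.d. marks and each $X_Q$ also depends on an independent auxiliary variable of its own.*

**Proof:** An interval is attached to at most $M=O(\ell)$ of the sets $Q^+$. For a single observation, let $A_Q$ be the event that it is attached to $Q^+$, and let $P_Q$ be the corresponding conditional expectation, acting on functions of mean zero. If $P(A_Q)\le1/2$, then $\|P_Qg\|_2^2\le2Eg^21_{A_Q}$. At most $2M$ of the events have larger probability. So $\sum_QP_Q\le4M$ in the operator order.

On a component of order $j\ge1$ in Hoeffding's decomposition, $E[\,\cdot\,|\mathcal F_Q]$ acts as $P_Q^{\otimes j}\le P_Q\otimes\mathrm{Id}$. Therefore $\sum_Q\operatorname{var}E[X|\mathcal F_Q]\le4M\operatorname{var}X$ for every square integrable $X$. For $X=\sum X_Q$ we have $\operatorname{var}X=\sum\operatorname{cov}(X_Q,E[X|\mathcal F_Q])$, and the Cauchy–Schwarz inequality gives the result.

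Marks can be regarded as part of the observations. The auxiliary variables are handled by first conditioning on the marked sample. □

**Corollary 2.1** *There is an absolute constant $C_0$ such that the following holds. Let $D\le N$ be a power of 2 with $D\ge N\wedge\ell^{C_0}\rho$. Then, for dyadic intervals $Q$ of length $D$,*
$$\big\|L_\rho(Q)-E[L_\rho(Q)|\mathcal F_Q]\big\|_2\prec1,\qquad\operatorname{var}\Big(L_\rho-\sum_QE[L_\rho(Q)|\mathcal F_Q]\Big)\prec\frac ND .$$

**Proof:** For $D=N$ both quantities vanish. Otherwise, take two copies of the sample that are conditionally independent given $\mathcal F_Q$, and let $\Delta$ be the difference of their minimizers. Let $S_j$ be the $jD$-neighborhood of $Q$ in $(0,N)$, and put $I_j=\int_{S_j}\Delta^2$.

Split $S_{j+1}$ into pieces of length $\rho^{-2}$. On each piece, $\sup\Delta^2$ is at most the mean of $\Delta^2$ plus its variation. By Lemma 2.1(ii), the right-hand side of (2.6) for $S=S_{j+1}$ is therefore w.h.p. $O_\prec(\rho^2I_{j+1}+|S_{j+1}|)$. On $S_j$ we have $z-K\ge D/2$. For $C_0$ large it follows that
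$$I_j\le\tfrac12I_{j+1}+O_\prec(1/D),\qquad j<\lceil2\ell\rceil .$$
This is trivially true if $S_{j+1}=(0,N)$. Iteration gives $I_0\prec1/D$, so $\int_Q|\Delta|\prec1$. This proves the first bound.

The sums $\sum_QE[L_\rho(Q)|\mathcal F_Q]$ for the lengths $2D$ and $D$ differ by a sum of $N/(2D)$ terms. Each term is measurable with respect to the $\sigma$-field of an interval of length $2D$, and has norm $O_\prec(1)$. By Lemma 2.3 the difference has variance $O_\prec(N/D)$. Summing the standard deviations over $D,2D,\ldots,N/2$ gives the second bound. □

## 3 Comparison of consecutive levels

The linearization of (2.3) is governed by the bilinear form
$$\mathcal E_\rho(b,e)=\sum_{r>1}\chi_\rho\frac{\nabla b\,\nabla e}{r^2}+\int a_\rho be .$$
We first solve the corresponding linear equation approximately. Put
$$\kappa_1(t,s)=\frac{\tilde h(t,s)}{\ell(|t-s|\vee1)},\qquad A(t)=k(t)+\int_0^N\kappa_1(t,s)\,ds .$$
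Then $A\ge k\asymp N/(\ell d)$ and $A-k\lesssim1$. Also $|A'|\lesssim N/(\ell d^2)+1/N$. Hence $1/A$ vanishes at 0 and $N$, and $\operatorname{Lip}(1/A)\prec1/N$.

**Lemma 3.1** *Let $g$ be Lipschitz, with $\|g/A\|_\infty+\rho\operatorname{Lip}(g/A)\le M$. There is a function $b$, determined by $g$ and $\rho$, that vanishes at $0$ and $N$, is supported within $3\rho\ell^3$ of the support of $g$, and satisfies*
$$\|b\|_\infty+\rho\operatorname{Lip}(b)\prec M .$$
*On the event of Lemma 2.1, for every $G\in\mathcal G$ with $\|e\|_\infty\le2K$,*
$$\mathcal E_\rho(b,e)=\int ge+O_\prec\Big(\frac M\rho\int_S\Lambda\Big),$$
*where $S$ is any nonempty union of unit cells that contains the support of $b$.*

**Proof:** Define
$$P\psi(t)=A(t)^{-1}\int\chi(|t-s|/\rho)\,\kappa_1(t,s)\psi(s)\,ds .$$
The norm of $P$ on bounded functions is at most $\sup(1-k/A)\le1-c/\ell$. Suppose that $\psi$ is Lipschitz and vanishes at 0 and $N$. Then the same is true of $P\psi$. Extending $\psi$ by zero, substituting $s=t+x$ and differentiating in $t$, we find
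$$\operatorname{Lip}(P\psi)\le\operatorname{Lip}(\psi)+O_\prec(\|\psi\|_\infty/N).$$
Therefore $b=\sum_{0\le j<\ell^3}P^j(g/A)$ has the stated bounds and support, and $|A(b-Pb)-g|\le Mn^{-10}$.

Write $\nabla b=\int b'(x)1_{\{u<x\le v\}}dx$. By Lemma 2.1(iii), replacing $\Pi$ by $\bar\Pi$ in $\mathcal E_\rho(b,e)$ causes an error $O_\prec(\operatorname{Lip}(b)\int_S\Lambda)$. The resulting expression differs from $\int A(b-Pb)e$ only through intervals with $r\le1$. Since $|\nabla b|\le r\operatorname{Lip}(b)$, these satisfy the same bound. □

When we pass from level $8\rho$ to level $\rho$, the term that disappears from the equations is
$$g_\rho(t)=\int\omega(|t-s|)\,\kappa(t,s)\,e_{8\rho}(s)\,ds .$$
We show that it is as small as an average of $\rho$ independent errors.

**Lemma 3.2** *W.h.p., for all levels $\rho\le N/8$,*
$$\|g_\rho/A\|_\infty+\rho\operatorname{Lip}(g_\rho/A)\prec\rho^{-1/2}.$$

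**Proof:** Write $G=G_{8\rho}$ and $e=e_{8\rho}$, and fix $t$. Let $\psi(s)$ be either $\omega(|t-s|)\kappa(t,s)$ or $\rho$ times its derivative in $t$. Then $\|\psi\|_\infty+\rho\operatorname{Lip}(\psi)\lesssim1/\rho$.

Apply Lemma 3.1 at level $8\rho$ to $\psi$. It gives a deterministic $b$ with $\|b\|_\infty\prec\rho^{-1}$ and $\beta:=\operatorname{Lip}(b)\prec\rho^{-2}$. The supports of $b$ and $b\circ G$ lie in a union $S$ of unit cells within distance $O_\prec(\rho)$ of $t$, and
$$\int_S\Lambda\prec\frac{\rho N}{\rho\vee d(t)} .$$

Both $b\circ G$ and its negative are admissible, so (2.3) holds with equality for $\varphi=b\circ G$. On each unit cell, the supremum and variation of $b\circ G-b$ are $O_\prec(\beta)$. For every interval with $r\le4K$, we have $|q\nabla(b\circ G)|\le\beta$. For $r>4K$, we have $\nabla G\ge r/2$ and
$$\frac{\nabla(b\circ G)}{\nabla G}=\frac{\nabla b}r+O_\prec\Big(\frac\beta r\Big), \tag{3.1}$$
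and consequently
$$q\nabla(b\circ G)=\frac{\nabla(b\circ G)}r-\chi_{8\rho}\frac{\nabla b\nabla e}{r^2}+O_\prec\Big(\frac\beta{r^2}\Big).$$
Only intervals attached to $S$ contribute. Lemma 2.1(i) therefore gives
$$\mathcal E_{8\rho}(b,e)=Z(b)+O_\prec\Big(\beta\int_S\Lambda\Big).$$

By (2.1), the mean of $Z(b)$ is $O(\beta\int_S\Lambda)$. Its variance is $O(\|b\|_\infty^2\int_S\Lambda)$, and its summands are bounded by $2\|b\|_\infty$. Bernstein's inequality and Lemma 3.1 now bound $\int\psi e$, and yield
$$|g_\rho(t)|+\rho|g_\rho'(t)|\prec\rho^{-1/2}\frac N{\rho\vee d(t)} .$$
This holds w.h.p. simultaneously on a grid of mesh $n^{-5}$, and hence for all $t$, because $g_\rho'$ and $g_\rho''$ are $O(K)$. The lemma follows from $1/A\prec d/N$ and $\operatorname{Lip}(1/A)\prec1/N$. □

**Theorem 3.1** *W.h.p., for every level $\rho\le N/8$, we can write $e_{8\rho}=e_\rho+b_\rho+\varphi_\rho$, where*
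$$\|b_\rho\|_\infty\prec\rho^{-1/2},\qquad\operatorname{Lip}(b_\rho)\prec\rho^{-3/2},\qquad\int\varphi_\rho^2\prec N\rho^{-4/3}.$$

**Proof:** Let $b=b_\rho$ be given by Lemma 3.1 at level $\rho$ with $g=g_\rho$. The first two bounds follow from Lemma 3.2. Put $\beta=\operatorname{Lip}(b)$ and
$$G=G_{8\rho},\qquad G'=G_\rho,\qquad G''=G'+b\circ G',\qquad\varphi=G-G'' .$$
Then $G''\in\mathcal G$, and its error is bounded by $2K$. So $-\varphi$ is admissible at $G$. Also $\varphi$ is admissible at $G'$, since
$$G'+\epsilon\varphi=\{(1-\epsilon)G'-\epsilon\,b\circ G'\}+\epsilon G .$$
Subtracting the two inequalities (2.3), and writing $e=e_{8\rho}$, we obtain
$$\int a_\rho\varphi^2+I_1+I_2\le0, \tag{3.2}$$
where
$$I_1=\sum\chi_\rho\Big(\frac1{\nabla G'}-\frac1{\nabla G}\Big)\nabla\varphi+\int a_\rho(b\circ G')\varphi,\qquad I_2=\sum\omega\frac{\nabla e\nabla\varphi}{r\nabla G}-\int\alpha e\varphi .$$

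Consider $I_1$. Since $|\nabla G''/\nabla G'-1|\le\beta$, each term with $r\le8K$ is at least $-\beta^2$, by (2.4). For $r>8K$ we use $(1/\nabla G''-1/\nabla G)\nabla\varphi\ge0$ and, as in (3.1),
$$\frac1{\nabla G'}-\frac1{\nabla G''}=\frac{\nabla(b\circ G')}{\nabla G'\,\nabla G''}=\frac{\nabla b}{r^2}+O_\prec\Big(\frac\beta{r^2}\Big).$$
The function $\varphi$ is a difference of two errors bounded by $2K$. Thus Lemmas 2.1(i) and 3.1 give
$$I_1\ge\mathcal E_\rho(b,\varphi)-O_\prec(\beta N)=\int g_\rho\varphi-O_\prec(N\rho^{-3/2}).$$

In $I_2$ we have $1/(r\nabla G)=r^{-2}(1+O_\prec(1/\rho))$. By the definitions of $\alpha$ and $g_\rho$,
$$\int\omega\,r^{-2}\nabla e\nabla\varphi\,d\bar\Pi-\int\alpha e\varphi=-\int g_\rho\varphi .$$
Since $\int\alpha|\varphi|\prec N$, Lemma 2.1(iv) shows that
$$I_2=-\int g_\rho\varphi+O_\prec\Big(\rho^{-1}\Big(N\int\alpha|\varphi|\Big)^{1/2}+N\rho^{-2}\Big).$$

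The two terms $\int g_\rho\varphi$ cancel in (3.2). Put $J=\int a_\rho\varphi^2$. Then $\int\alpha|\varphi|\prec(NJ)^{1/2}$, so that
$$J\prec\rho^{-1}N^{3/4}J^{1/4}+N\rho^{-3/2}.$$
This gives $J\prec N\rho^{-4/3}$. Finally, $a_\rho\gtrsim1/\ell$ and $|\varphi_\rho-\varphi|=|b\circ G'-b|\le K\beta$. □

## 4 Brownian motion approximation

In this section $\rho$ is either $\rho_*$ or $\rho_*^{40}$, and
$$m=\rho^{20},\qquad R=m^{400}.$$
These numbers are bounded by powers of $\ell$, so $\log R=O(\log\ell)$. A *block* is a dyadic interval $Q$ of length $m$, and $t_Q$ denotes its midpoint. The block is *central* if its distance to $\{0,N\}$ is at least $N/m^2$.

Put $a_Q=a_\rho(t_Q)$ and $\theta_n=2\ell^{-1}\log N\asymp1$. Integrating $\kappa$, we find that uniformly over central blocks
$$a_Q=\theta_n\tilde h(t_Q,t_Q)+k(t_Q)+o(1),\qquad1\lesssim a_Q\lesssim m^2,\qquad\sup_Q|a_\rho-a_Q|\lesssim m^5/N. \tag{4.1}$$
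All statements about a block $Q$ in this section refer to central blocks and hold uniformly over them.

An inner interval is *near* if its endpoints lie in blocks whose midpoints are at most $R$ apart. All other intervals are *far*. Put
$$Z^{\rm far}=\int_{\rm far}r^{-1}(\delta_v-\delta_u)\,d(\Pi-\bar\Pi).$$
For a continuous process $B$, we write $B(S)$ for its increment over an interval $S$, and $B(\varphi)=\int\varphi\,dB$ for $\varphi$ of bounded variation.

We use Yurinskii's coupling (Pollard (2002), Section 10.4). It states that a sum of independent centered vectors $\xi_j\in\mathbb R^J$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability $O(p(1+|\log p|))$, where $p=J\delta^{-3}\sum E|\xi_j|^3$.

**Lemma 4.1** *There are Brownian bridges $B_Q$ on the central blocks, random variables $b_Q$, and constants $s_Q>0$ with $s_Q^2a_Q\to1$, with the following properties.*

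*(i) The bridges are independent of each other and of the near intervals. Each $B_Q$ is a function of the intervals attached to $Q$, of i.i.d. marks carried by them, and of an auxiliary variable of its own.*

*(ii) With probability $1-O(m^{-10})$, we have $b_Q\prec s_Qm^{-1/2}$ and, for all intervals $S\subset Q$,*
$$\big|a_Q^{-1}Z^{\rm far}(S)-s_QB_Q(S)-b_Q|S|\big|\le m^{-10}.$$

**Proof:** The *type* of a far interval is the pair of blocks that contain its endpoints, where $\{0\}$ and $\{N\}$ count as blocks. On a type that involves a central block, both $r$ and the density of $\bar\Pi$ are constant up to a factor $1+O(m/R)$. Using a uniform mark, declare an interval of such a type *regular* with probability equal to the infimum of the density over the type, divided by the density at the interval. Condition on the types of the regular intervals and on all other intervals. The endpoints of the regular intervals are then independent and uniform in their blocks.

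Let $t_j$ be the endpoints of regular intervals that lie in $Q$. Replace their weights $\pm1/r$ by the values $c_j$ obtained from the midpoints of the blocks, and discard the irregular intervals. After centering, this changes $Z^{\rm far}(S)$ by a sum with variance $O(m^4/R)$ and summands $O(1/R)$. By Bernstein's inequality, the change is w.h.p. $O_\prec(m^2R^{-1/2})$, uniformly in $S\subset Q$. What remains is
$$\sum_jc_j\Big(1_S(t_j)-\frac{|S|}m\Big)+a_Qb_Q|S|,\qquad b_Q=\frac{\sum c_j-E\sum c_j}{ma_Q}. \tag{4.2}$$

Define $s_Q$ by $ma_Q^2s_Q^2=E\sum c_j^2$. The near intervals contribute only $O(\log R/\ell)$ to $a_Q$, so $s_Q^2a_Q\to1$. Bernstein's inequality gives the bound on $b_Q$. It also shows that w.h.p. $\sum c_j^2=ma_Q^2s_Q^2+O_\prec(m^2/R)$, which is $O(m^3)$.

Conditionally on the $c_j$, apply Yurinskii's coupling to the first term in (4.2), evaluated on $J=m^{100}$ equally spaced initial segments of $Q$, with $\delta=m^{-20}$. We have $p\lesssim J^{5/2}m^{63}/R=m^{-87}$. Extend the Gaussian vector to a process $(\sum c_j^2)^{1/2}B_Q$, where $B_Q$ is a Brownian bridge. Between grid points both processes oscillate by $O_\prec((m^3/J)^{1/2})$ w.h.p. This proves (ii).

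Each coupling can be realized with an auxiliary variable of its own. Under the conditioning above, the $B_Q$ are then independent Brownian bridges, which proves (i). □

Next we define a periodic version of the problem on $Q$. Let $Z_Q$ be the restriction to $Q$ of
$$\sum_{{\rm near},\ r>1}r^{-1}(\delta_v-\delta_u)-\int_{\rm near}r^{-1}(\delta_v-\delta_u)\,d\bar\Pi .$$
A *noise* $Y$ on $Q$ is the sum of the increments of a continuous function and a finite signed measure. Consider the nondecreasing functions $G(t)=t+e(t)$ on $\mathbb R$ for which $e$ has period $m$. Among these, minimize
$$\frac12\int_Qe^2-Y(e)-\frac1{a_Q}\sum_{(u,v]\subset Q}\chi_\rho\Big\{\log\nabla G-1_{\{r>1\}}\frac{\nabla G}r\Big\}. \tag{4.3}$$
A minimizer exists by Helly's theorem. It is characterized by
$$(Y+\nu)(\varphi)\le\int_Qe\varphi\quad\text{for all admissible periodic }\varphi, \tag{4.4}$$
where
$$\nu=\sum_{(u_i,v_i]\subset Q}p_i(\delta_{v_i}-\delta_{u_i}),\qquad p_i=\frac{\chi(r_i/\rho)}{a_Q}\Big(\frac1{\nabla_iG}-\frac{1_{\{r_i>1\}}}{r_i}\Big).$$
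Adding $b\,dt$ to $Y$, for a constant $b$, adds $b$ to $e$. We write $e_Q$ for the solution with $Y=s_QB_Q+a_Q^{-1}Z_Q$.

The next lemma is deterministic. It also holds if some or all of the terms of the sum in (4.3) are omitted. Let $\Xi\ge\log m$ be an upper bound both for $|Y(S)|$ and for the sum of $(r\vee1)^{-2}$ over the near intervals attached to $S$, whenever $S$ is a subinterval of a unit cell in $Q$.

**Lemma 4.2**

*(i) We have $\|e\|_\infty\lesssim\Xi$ and $|p_i|\lesssim\Xi^C(r_i\vee1)^{-2}$.*

*(ii) If $e'$ is a solution for the noise $Y+\eta$, where $\eta$ is a finite signed measure, then $\int_Q|e'-e|\le|\eta|(Q)$.*

*(iii) The primitive $M$ of the periodic extension of $Y+\nu-e\,dt$ is periodic. If $G$ is not constant on an open interval $S$, then $\inf_SM=\inf_{\mathbb R}M$.*

**Proof:** Let $\vartheta$ be a function that increases linearly from 0 to 1 on some interval and is constant elsewhere. For every $x$, the periodization of
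$$1_{(x,\infty)}-\vartheta\circ G \tag{4.5}$$
is admissible. The constants $\pm1$ are also admissible, so $M$ is periodic.

For (iii), choose $t_1<t_2$ in $S$ with $G(t_1)<G(t_2)$, and let $\vartheta$ increase on $[G(t_1),G(t_2)]$. Then $\vartheta\circ G$ is an average of indicators of half-lines that start in $[t_1,t_2]$. So (4.4) says that an average of values $M(t)$ or $M(t-)$, with $t\in[t_1,t_2]$, is at most $M(x)$. Since $x$ is arbitrary, (iii) follows.

For (i), put $I(\lambda)=\int_Q(e-\lambda)_+$. The argument for (2.5) gives $\lambda I(\lambda)\lesssim\Xi\,I(\lambda-3)$. Hence $I(\lambda)\le\frac12I(\lambda-3)$ for $\lambda\ge\lambda_0$, where $\lambda_0\asymp\Xi$. If $x=\sup e-\lambda_0\ge1$, then $I(\lambda_0)\le mx$ and $I(\lambda_0+x-1)\ge1/2$. Therefore $x\lesssim\log m$. Together with reflection, this bounds $\|e\|_\infty$.

For $r_i>1\vee4\|e\|_\infty$ it follows directly that $|p_i|\lesssim\Xi r_i^{-2}$. Call the remaining intervals short. If the $i$th interval is short, let $\varphi$ be the periodization of (4.5), with $x\in(u_i,v_i)$ and $\vartheta$ increasing on $[x,x+1]$. It is supported within $O(\Xi)$ of $x$, modulo $m$, so (4.4) gives
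$$\sum_{j\ \rm short}\frac{\chi(r_j/\rho)\,\nabla_j\varphi}{a_Q\nabla_jG}\le O(\Xi^C).$$
Only $O(\Xi^C)$ terms are nonzero, and $\nabla_j\varphi\ge1_{\{j=i\}}-\nabla_jG$. This bounds $p_i$.

For (ii), let $\varphi$ be $(e'-e)/\epsilon$ truncated to $[-1,1]$. Then $G+\epsilon\varphi$ is the median of $G-\epsilon$, $G'$ and $G+\epsilon$. So $\varphi$ is admissible at $G$, and similarly $-\varphi$ is admissible at $G'$. By (4.4),
$$\int_Q(e'-e)\varphi\le\eta(\varphi)+(\nu'-\nu)(\varphi).$$
The last term is nonpositive, because $\nabla\varphi\,(\nabla G'-\nabla G)\ge0$. Let $\epsilon\downarrow0$. □

The total variation distance between the binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall (1984)). Hence the near intervals can be coupled, independently of the bridges, with a Poisson process of the same intensity, so that the two agree with probability
$$1-O(NR^2/n). \tag{4.6}$$
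Until the end of Lemma 4.4 we work with this Poisson process.

On a unit cell, consider the oscillation of $Z_Q$ and the sum of $(r\vee1)^{-2}$ over the attached near intervals. Both have bounded exponential moments, and both have second moment $O(\log R/\ell)$, by Doob's inequality in the case of $Z_Q$. In particular, we may take $\Xi$ with $E\Xi^j=O((\log\ell)^j)$ for every $j$.

We use two Poincaré inequalities. A Gaussian functional that is $c$-Lipschitz for the Cameron–Martin norm has variance at most $c^2$. The variance of a Poisson functional is at most the integral, against the intensity, of the expected squared effect of adding one point (Last and Penrose (2018), Theorem 18.7).

If one near interval is added, the new solution solves the old problem with an extra measure $\eta$ in the noise. By Lemma 4.2(i) and (ii), the solution therefore changes in $L_1(Q)$ by
$$O\big(\Xi^C/(r\vee1)\big). \tag{4.7}$$
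The integral of $(r\vee1)^{-2}$ over the near intervals attached to $Q$ is $O(m\log R/\ell)$. Using Lemma 4.2(ii) once more for the Gaussian part, we conclude that for every 1-Lipschitz functional $\Psi$ on $L_1(Q)$,
$$E\operatorname{var}(\Psi(e_Q)\mid B_Q)=o(m),\qquad\operatorname{var}\Psi(e_Q)=O(m). \tag{4.8}$$

Let $\operatorname{sgn}_\epsilon(x)$ be $x/\epsilon$ truncated to $[-1,1]$, and define
$$\Gamma_{Q,\epsilon}(e)=\frac1m\Big|\int_Q\operatorname{sgn}_\epsilon(e)\Big|+\frac1m\int_Q\Big(2-\frac{|e|}\epsilon\Big)_+ .$$
This functional is bounded by 3 and has Lipschitz constant $2/(\epsilon m)$ on $L_1(Q)$. It controls the effect of a small shift: for constants $|b|\le\epsilon$,
$$\Big|\int_Q(|e+b|-|e|)\Big|\le2m|b|\,\Gamma_{Q,\epsilon}(e). \tag{4.9}$$

**Lemma 4.3** *For $m^{-1/4}\le\epsilon\le1$, we have $E\Gamma_{Q,\epsilon}(e_Q)\prec s_Q^{-1}\epsilon^{1/40}$.*

**Proof:** Suppose first that $\tilde h$ is constant within distance $2R$ of $(t_Q,t_Q)$ in each coordinate. The problem is then invariant in law under $e(t)\mapsto-e(2t_Q-t)$, so $\int_Q\operatorname{sgn}_\epsilon(e_Q)$ has mean zero. Replacing $\tilde h$ by $\tilde h(t_Q,t_Q)$ changes the relevant intensity and the centering of $Z_Q$ by $O(R^4/N)$ in total variation. By Lemma 4.2(ii), the mean is therefore $o(1)$ in general. By (4.8), the first term of $\Gamma_{Q,\epsilon}(e_Q)$ has expectation $O(m^{-1/2}/\epsilon)=O(\epsilon)$.

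For the second term we show that $G$ is constant on most short intervals. Replacing $B_Q$ by Brownian motion only shifts $G$ by a constant, so we may do so for this purpose. Split $Q$ into windows of length $\lambda\asymp\epsilon^{1/2}$, and each window into $J\asymp\epsilon^{-1/40}$ equal open pieces.

Suppose that $G$ is nonconstant on two nonadjacent pieces of a window $S$. By Lemma 4.2(iii), the infima of the primitive of $Y$ over these two pieces differ by at most $|\nu|(S)+\lambda\|e\|_\infty$. By Lemma 4.2(i), the expectation of this bound, averaged over the windows, is $O_\prec(\lambda)$. So the bound exceeds $\lambda^{3/4}$ with average probability $O_\prec(\lambda^{1/4})$.

On the other hand, the difference of the two infima contains the Brownian increment between the pieces as an independent summand. This summand has variance at least $s_Q^2\lambda/J$. The expected fraction of windows that contain two such pieces is therefore
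$$O_\prec\big(\lambda^{1/4}+s_Q^{-1}J^{5/2}\lambda^{1/4}\big)=O_\prec(s_Q^{-1}\epsilon^{1/16}).$$

In every other window, $G$ is constant on all but at most two pieces. On a piece where $G$ is constant, $e_Q$ has slope $-1$. So $\{|e_Q|\le2\epsilon\}$ occupies a fraction at most $2/J+4\epsilon J/\lambda=O(\epsilon^{1/40})$ of such a window. □

Put $H_Q=(mK)\wedge\int_Q|e_Q|$.

**Lemma 4.4** *We have*
$$EH_Q=m(2s_Q)^{2/3}E|V(0)|+o(m),\qquad\operatorname{var}H_Q=m\sigma^2s_Q^2+o(m).$$

**Proof:** By Lemma 4.2(i) and the moment bounds for $\Xi$, the truncation at $mK$ is negligible. Let $W$ be the Brownian motion with $dW=dB_Q+\xi m^{-1/2}dt$, where $\xi$ is an independent standard normal variable. The solution with $W$ in place of $B_Q$ is $e=e_Q+s_Q\xi m^{-1/2}$. By (4.9) and Lemma 4.3 with $\epsilon=m^{-1/4}$,
$$E\Big(\int_Q|e|-\int_Q|e_Q|\Big)^2\prec m^{1-1/160},$$
and this is $o(m)$ for large $\gamma$. So it suffices to study $\int_Q|e|$.

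*The problem without intervals.* Let $e^0$ be the solution with noise $s_QW$ and without the sum in (4.3). Extend $W$ with periodic increments. Then $t+e^0(t)$ is the slope of the greatest convex minorant of $t^2/2+s_QW(t)$. Its inverse is
$$U(y)=\operatorname*{argmin}_t\{(t-y)^2/2+s_QW(t)\},$$
and by periodicity $\int_Q|e^0|=\int_Q|U(y)-y|\,dy$. The process $U(y)-y$ is stationary and bounded by $O(\Xi)$.

For ordinary Brownian motion, the same process has the law of $cV(y/c)-y$, where $c=(2s_Q)^{2/3}$. The process $V(y)-y$ is stationary and has superexponential tails, and its absolute value has an integrable covariance function (Groeneboom (1989); Groeneboom, Hooghiemstra and Lopuhaä (1999), Lemmas 3.3 and 4.1).

Two points $y,y'$ with $|y-y'|\le m/2$ lie at distance at least $m/4$ from the ends of some period. So the periodic and the ordinary versions of $(U(y),U(y'))$ can be coupled to agree with probability $1-O(m^{-10})$. It follows that
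$$E\int_Q|e^0|=mcE|V(0)|+o(m),\qquad\operatorname{var}\int_Q|e^0|=\tfrac14mc^3\sigma^2+o(m)=m\sigma^2s_Q^2+o(m).$$

*Comparison of the means.* Adding the inequalities (4.4) for $e$ and $e^0$ gives
$$\int_Q(e-e^0)^2\le(a_Q^{-1}Z_Q+\nu)(e-e^0).$$
On each unit cell, $e-e^0$ has supremum and variation $O(\Xi)$. By Lemma 4.2(i) and the second moment bounds after (4.6), the right-hand side has expectation $O(m(\log\ell)^C\ell^{-1/2})$. Hence
$$E\int_Q|e-e^0|=O(m\ell^{-1/5}), \tag{4.10}$$
which proves the statement about the mean.

*Comparison of the variances.* It remains to show that $\Psi=\int_Q|e|-\int_Q|e^0|$ has variance $o(m)$. As in (4.8), the Poisson process contributes $o(m)$. Let $\Psi_j$ be obtained from $\Psi$ by resampling the increments of $W$ on the $j$th unit cell. By the Efron–Stein inequality, it suffices to prove that $\sum_jE(\Psi-\Psi_j)^2=o(m)$.

By Lemma 4.2(ii), $\Psi$ is $2s_Q$-Lipschitz in the Cameron–Martin norm of one unit cell. Gaussian concentration then gives $E(\Psi-\Psi_j)^4=O(1)$. By Hölder's inequality, it is therefore enough to prove
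$$\sum_jE|\Psi-\Psi_j|=o(m). \tag{4.11}$$

Let $S_j$ be the $\ell^{1/10}$-neighborhood of the $j$th cell, modulo $m$. By (4.10), the integrals over $S_j$ contribute $O(m\ell^{-1/10})$ to (4.11).

To treat the complement of $S_j$, delete from the sum in (4.3) the intervals attached to $S_j$. Do this for both the original and the resampled noise, and call the resulting solutions $\bar G$ and $\bar G'$. By Lemma 4.2, each deletion changes the solution in $L_1(Q)$ by at most $2\sum|p_i|$, summed over the deleted intervals. This has expectation $O(\ell^{1/10}(\log\ell)^C\ell^{-1/2})=o(1)$.

Outside an event of probability $O(m^{-10})$, the errors of $\bar G$ and $\bar G'$ are smaller than $\ell^{1/10}/4$. Let $\Theta$ have derivative 0 within $\ell^{1/10}/2$ of the $j$th cell, modulo $m$, and derivative 1 elsewhere. Then $\varphi=\Theta\circ\bar G-\Theta\circ\bar G'$ vanishes around the resampled cell and equals $\bar G-\bar G'$ outside $S_j$. Use $-\varphi$ and $\varphi$ in the two inequalities (4.4). The noises cancel, and the remaining intervals have both endpoints outside $S_j$. We obtain
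$$\int_Q(\bar G-\bar G')\varphi\le a_Q^{-1}\sum\chi_\rho\Big(\frac1{\nabla\bar G}-\frac1{\nabla\bar G'}\Big)(\nabla\bar G-\nabla\bar G')\le0 .$$
The integrand is nonnegative, so $\bar G=\bar G'$ almost everywhere outside $S_j$. The same argument shows that the resampling does not change $e^0$ outside $S_j$. This proves (4.11). □

Since $\Gamma_{Q,\epsilon}\le3$ and $H_Q\le mK$, it follows from (4.6) that Lemmas 4.3 and 4.4 also hold for the original sample, to which we now return.

**Corollary 4.1** *With probability $1-O(m^{-10})$,*
$$\int_Q|e_\rho-e_Q-b_Q|\prec m^{2/5}.$$

**Proof:** With the stated probability, both $e_\rho$ and $e_Q+b_Q$ are bounded by $K$. Let $\Delta$ be their difference, and take the test function $\varphi$ from the proof of Lemma 2.2 with $S=Q$. It vanishes outside $Q$ and within $2\rho$ of the ends of $Q$. So it can be used in (2.3) and, after periodization, in (4.4). Its supremum and variation are at most $m^4$.

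By (2.1), the left-hand side of (2.3) equals $(Z^{\rm far}+Z_Q+a_Q\nu)(\varphi)$, with $\nu$ formed from $G_\rho$. By (4.1) and Lemma 4.1(ii), replacing $a_\rho$ by $a_Q$ and $Z^{\rm far}$ by $a_Q(s_QB_Q+b_Q\,dt)$ causes an error $o(1)$. The proof of Lemma 2.2 therefore applies, and together with Lemma 2.1(ii) it gives
$$\int_Q(z-K)_+^2\Delta^2\prec\rho^2m .$$
Within distance $m^{2/5}$ of the ends of $Q$ we use $|\Delta|\le2K$. By the Cauchy–Schwarz inequality, the integral of $|\Delta|$ over the rest of $Q$ is $O_\prec((\rho^2m^{3/5})^{1/2})=O_\prec(m^{7/20})$. □

## 5 Asymptotic normality

Put $\rho^*=\rho_*^{40}$. We first show that the NPMLE can be replaced by the minimizer at level $\rho^*$.

**Lemma 5.1** *If $\gamma$ is large enough, then $E|L_N-L_{\rho^*}|=o(N)$ and $\operatorname{var}(L_N-L_{\rho^*})=o(N)$.*

**Proof:** Summing the bounds of Theorem 3.1 gives
$$E\int|e_\rho-e_{\rho'}|\prec N(\rho')^{-1/2}\qquad\text{for levels }\rho'\le\rho . \tag{5.1}$$
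This proves the first statement.

Apply Section 4 at level $\rho_*$, with blocks of length $m_*=\rho_*^{20}$ and with $\epsilon=\rho_*^{-1/4}$. The fraction of blocks that are not central is $O(m_*^{-2})$. Since $s_Q^{-1}\lesssim\Lambda(t_Q)^{1/2}$, the average of $s_Q^{-1}$ over the central blocks is bounded. We combine Lemma 4.3, Corollary 4.1 and (5.1) with the Lipschitz property of $\Gamma_{Q,\epsilon}$. For every level $\rho$ this gives
$$\frac{m_*}N\sum_QE\Gamma_{Q,\epsilon}(e_\rho)\prec\frac{\rho_*^{-1/2}+m_*^{-1/2}}\epsilon+\epsilon^{1/40}\prec\rho_*^{-1/160}. \tag{5.2}$$

Now fix a level $\rho$ with $\rho^*\le\rho\le N/8$. Let $D$ be the smallest length allowed in Corollary 2.1 at level $8\rho$, so that $\rho\le D\prec\rho$. For a dyadic interval $S$ of length $D$, put $X_S=L_{8\rho}(S)-L_\rho(S)$. Corollary 2.1, applied at both levels, and Lemma 2.3 give
$$\operatorname{var}(L_{8\rho}-L_\rho)\prec\frac ND+\sum_SEX_S^2 .$$

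We insert the decomposition of Theorem 3.1. In the integral of $w(|e_\rho+b_\rho|-|e_\rho|)$, replace $w$ and $b_\rho$ on each block of length $m_*$ by their values at its midpoint. This causes an error $O_\prec(m_*\rho^{-3/2})=O_\prec(1/\rho)$ per unit length. Since $\|b_\rho\|_\infty\le\epsilon$, inequality (4.9) shows that w.h.p.
$$X_S\prec\int_S|\varphi_\rho|+\frac D\rho+D\rho^{-1/2}\,\bar\Gamma_S ,$$
where $\bar\Gamma_S\le3$ is the average of $\Gamma_{Q,\epsilon}(e_\rho)$ over the blocks in $S$. By Theorem 3.1 and (5.2),
$$\sum_SEX_S^2\prec N\big(D\rho^{-4/3}+D\rho^{-2}+D\rho^{-1}\rho_*^{-1/160}\big)\prec N\rho_*^{-1/160}.$$

There are $O(\ell)$ levels. Adding the standard deviations gives $\operatorname{var}(L_N-L_{\rho^*})\prec N\rho_*^{-1/160}$. The exponent hidden in $\prec$ does not depend on $\gamma$, so the variance is $o(N)$ when $\gamma$ is large. □

**Proof of Theorem 1.1:** Apply Section 4 at level $\rho=\rho^*$, with $m=\rho^{20}$. Put $w_Q=w(t_Q)$, and set $H_Q=0$ if $Q$ is not central.

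For a central block, we use Corollary 4.1, then (4.9) and Lemma 4.3 with $\epsilon=m^{-1/4}$. This gives
$$E\big(L_\rho(Q)-w_QH_Q\big)^2\prec m^{4/5}+ms_Q^2\,E\Gamma_{Q,\epsilon}(e_Q)^2\prec m^{1-1/160}.$$
For each of the $O(N/m^3)$ other blocks, the left-hand side is $O_\prec(m^2)$.

Let $H=\sum_Qw_QH_Q$. By Lemma 4.1(i), Lemma 2.3 applies to the variables $E[L_\rho(Q)|\mathcal F_Q]-w_QH_Q$. Together with Corollary 2.1 for $D=m$, it gives $\operatorname{var}(L_\rho-H)\prec Nm^{-1/160}$. In view of Lemma 5.1, we obtain
$$E|L_N-H|=o(N),\qquad\operatorname{var}(L_N-H)=o(N). \tag{5.3}$$

Since $H=O(NK)$, the coupling (4.6) changes $H$ by a variable with second moment $O(N^3K^2R^2/n)=o(N)$. We may therefore assume that the near intervals form a Poisson process. Each of them affects at most two blocks. The Poincaré inequality and (4.7) thus give
$$E\Big(H-\sum_Qw_QE[H_Q|B_Q]\Big)^2=O\big(N(\log\ell)^C/\ell\big)=o(N). \tag{5.4}$$

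The variables $w_QE[H_Q|B_Q]$ are independent and bounded by $O(mK)=o(\sqrt N)$. By (4.8) and Lemma 4.4, their variances are $m\sigma^2w_Q^2s_Q^2+o(m)$ for central blocks. The constants $s_Q$ are bounded, and by (4.1)
$$s_Q^2=\frac{1+o(1)}{\theta_n\tilde h(t_Q,t_Q)}$$
uniformly for $t_Q/N$ in compact subsets of $(0,1)$.

At the point $NF(t)$ we have $w=1/f(t)$, and on the diagonal $\tilde h=h(t,t)/f(t)^2$. Passing to the limit in the Riemann sums, we find
$$EH\sim N\Big(\frac4{\theta_n}\Big)^{1/3}E|V(0)|\int_0^1\Big(\frac{f(t)^2}{h(t,t)}\Big)^{1/3}dt$$
and
$$\operatorname{var}\sum_Qw_QE[H_Q|B_Q]=\frac{N\sigma^2}{\theta_n}\int_0^1\frac{f(t)}{h(t,t)}\,dt+o(N).$$

By the Lindeberg theorem, (5.3) and (5.4), the variable $(\theta_n/N)^{1/2}(L_N-EL_N)$ converges in distribution to a centered normal law with variance $\sigma^2\int_0^1f(t)/h(t,t)\,dt$, and its variance converges to the same value. Finally,
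$$N^3\theta_n=2n\log N\sim\tfrac23\,n\log n .$$
Together with (2.2), this gives (1.1), (1.2) and the convergence of the variance. □
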